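\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tchi}{\tilde{\chi}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\erfc}{erfc}

\title{Reconstruction limit of sparse signals with nonconvex penalties\\
from a Gaussian integral in the plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of a sparse signal from Gaussian linear measurements under the
smoothly clipped absolute deviation (SCAD) penalty and the minimax concave penalty (MCP).
Sakata and Obuchi used the replica method to find the measurement rate $\alpha_c$ above which
perfect reconstruction is locally stable. This rate lies below the $\ell_1$ limit and can be
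brought arbitrarily close to the signal density. We give a short proof of their result, in which
the penalty enters only through its mean squared slope. We also prove, without replicas, that
$\alpha_c$ is the sharp threshold for the signal to be a local minimizer of the original problem.
The random matrix is handled by computing the Gaussian measure of the exterior of a planar convex
set in two ways, which replaces both the conic kinematic formula and Gordon's inequality.
An example shows that local optimality cannot in general be strengthened to global optimality.
\end{abstract}

\section{Introduction}

Compressed sensing asks for a sparse vector $\bm{x}^0\in\R^N$ given $\bm{y}=A\bm{x}^0$, where the
matrix $A\in\R^{M\times N}$ has fewer rows than columns \cite{CT,Donoho}. A standard approach is to
choose a penalty $J$ that favours sparsity and to solve
\begin{equation}
\min_{\bm{x}}\ J(\bm{x})=\sum_{i=1}^N J(x_i)\qquad\text{subject to}\quad A\bm{x}=\bm{y}.
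\label{eq:problem}
\end{equation}
For the $\ell_1$ penalty and a Gaussian matrix, the required ratio $M/N$ is known exactly
\cite{DT,KWT}, and it exceeds the density $\rho$ of the nonzero components.

The nonconvex penalties SCAD \cite{SCAD} and MCP \cite{MCP} narrow this gap. Sakata and Obuchi
\cite{SO} analysed them by the replica method under the replica symmetric (RS) assumption. Their
main analytical result is a formula for the \emph{reconstruction limit} $\alpha_c$, defined as the
limit of local stability of the zero-error solution; see also \cite{GSO}, and \cite{MRO} for a
similar analysis of the log-sum penalty. Their derivation evaluates the free energy and the saddle
point equations piece by piece for each penalty, and then expands them to second order.

For convex penalties, such thresholds can be proved by deciding when $\ker A$ meets a convex cone.
One method rests on Gordon's comparison inequality \cite{Gordon,Stojnic,CRPW}, together with convex
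duality for the converse \cite{HR}. Another combines the conic kinematic formula, the Steiner
formula and the concentration of intrinsic volumes \cite{ALMT,MT}; direct proofs of the kinematic
formula for polyhedral cones are given in \cite{AL,Schneider}. The computations closest to ours are
those for weighted $\ell_1$ norms \cite{Flinth,DJRV}, because a concave penalty is a weighted
$\ell_1$ norm to first order \cite{ZL}.

In this study we prove the result of \cite{SO} in the form
\[
\alpha_c=\min_{\tau\ge0}\bigl\{\rho(1+\kappa\tau^2)+(1-\rho)\E(|Z|-\tau)_+^2\bigr\},
\]
where $Z$ is standard Gaussian and $\kappa$ is the normalized mean squared slope of the penalty at
the nonzero components. We show that this is the threshold both for the RS equations and for problem
\eqref{eq:problem} itself. There are two simplifications. In the RS equations we take the zero-error
limit before integrating, so no piecewise integral is needed. For problem \eqref{eq:problem} we add
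the measurements one at a time, and we find the exact effect of each by a change of variables in the
plane. The resulting estimate for cones is known \cite{ALMT,MT}, and our contribution there is the
proof. It draws on Crofton's idea of describing an exterior point by its two tangents
\cite{Crofton}, and on the use of Gaussian images in integral geometry \cite{Taylor,GKZ}.

Sec.~\ref{sec:def} fixes the model and the notion of stability. Sec.~\ref{sec:geo} contains the
planar computation. The theorem is stated and proved in Sec.~\ref{sec:success}, which ends with a
comment on global minimizers. Sec.~\ref{sec:summary} discusses the scope of the argument.

\section{Definition of the penalties and the model}
\label{sec:def}

Let $\lambda>0$ and $a>1$. Both penalties are even and continuous with $J(0)=0$, and for $x>0$
\begin{equation}
\frac{J'(x)}{\lambda}=\min\Bigl\{1,\frac{(a-x/\lambda)_+}{a-1}\Bigr\}\quad\text{(SCAD)},
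\qquad
\frac{J'(x)}{\lambda}=\frac{(a-x/\lambda)_+}{a}\quad\text{(MCP)}.
\label{eq:slope}
\end{equation}
Thus on $(0,\infty)$ the function $J'$ is continuous and piecewise linear, with
$0\le J'\le J'(0+)=\lambda$. Its slopes lie in $[-1/\gamma,0]$, where $\gamma=a-1$ for SCAD and
$\gamma=a$ for MCP.

The components of $\bm{x}^0$ are independent copies of
$X\sim(1-\rho)\delta_0+\rho\,\mathcal{N}(0,\sigma_x^2)$, where $0<\rho<1$ and $\sigma_x>0$. The
entries of $A$ are independent $\mathcal{N}(0,1/N)$ variables, independent of $\bm{x}^0$. We let
$N\to\infty$ with $M/N\to\alpha\in(0,1)$, and ``with high probability'' means with probability
tending to one. The scalar $Z$ and the vector $\bm{g}\in\R^N$ are standard Gaussian and independent
of everything else, and $\|\cdot\|$ is the Euclidean norm.

\subsection{Single-body estimator}

For $0<s<\gamma$, let $\eta_s(w)$ be the minimizer of the strictly convex function
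$x\mapsto(x-w)^2/(2s)+J(x)$. It vanishes when $|w|\le s\lambda$. Otherwise it has the sign of $w$
and satisfies
\begin{equation}
\eta_s(w)=w-sJ'(\eta_s(w)).
\label{eq:prox}
\end{equation}
Hence $|\eta_s(w)-w|\le s\lambda$ for all $w$ and, except at finitely many points,
\begin{equation}
\bm{1}\{|w|>s\lambda\}\le\eta_s'(w)\le\frac{\bm{1}\{|w|>s\lambda\}}{1-s/\gamma}.
\label{eq:proxslope}
\end{equation}

\subsection{Saddle point equations and success solution}
\label{sec:RS}

The result of \cite{SO} is phrased in terms of the following equations for two parameters $\chi$
and $\tchi$. Put
\[
s=\chi/\alpha,\qquad W=X+s\sqrt{\tchi}\,Z,\qquad x^*=\eta_s(W),\qquad
\Lambda_k=\alpha^{-1}\E\bigl[\eta_s'(W)^k\bigr].
\]
The other order parameters of \cite{SO} are then $\tilde{Q}=\tilde{m}=1/s$, $Q=\E(x^*)^2$ and
$m=\E Xx^*$. After their elimination, the RS saddle point equations are
\begin{equation}
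\chi=\Lambda_1\chi,\qquad
\tchi=\frac1\alpha\,\E\Bigl(\frac{x^*-X}{s}\Bigr)^2,
\label{eq:RS}
\end{equation}
and the de Almeida--Thouless (AT) condition is $\Lambda_2<1$.

As $\chi\to0$, the error $\E(x^*-X)^2$ vanishes. A \emph{success solution} is a value $\tchi>0$ that
solves the second equation of \eqref{eq:RS} in this limit. It is \emph{locally stable} if the first
equation is linearly stable at $\chi=0$, that is, if $\lim_{\chi\to0}\Lambda_1<1$. These equations
are the subject of part (i) of the theorem below. Our statements about problem \eqref{eq:problem} do
not use them.

\section{Geometric analysis of Gaussian measurements}
\label{sec:geo}

For a closed convex cone $C\subset\R^N$, define
\[
R_C(\bm{w})=\max\{\bm{w}\cdot\bm{d}:\ \bm{d}\in C,\ \|\bm{d}\|\le1\}\ \ge0 .
\]
This function is convex and Lipschitz, so it is differentiable almost everywhere. If $\bm{d}$ is a
maximizer at $\bm{w}$, the linear function defined by $\bm{d}$ touches $R_C$ from below at $\bm{w}$.
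At a point of differentiability, the maximizer is therefore unique and equals $\nabla R_C(\bm{w})$.
Since $C$ is a cone, at such a point
\begin{equation}
\|\nabla R_C(\bm{w})\|=\bm{1}\{R_C(\bm{w})>0\}.
\label{eq:grad}
\end{equation}

\subsection{One measurement}

\begin{lemma}\label{lem:one}
Let $\bm{v}\in\R^N$ be standard Gaussian and independent of $\bm{g}$. Put $Y=R_C(\bm{g})^2$ and
$Y'=R_{C\cap\bm{v}^\perp}(\bm{g})^2$. For every $\beta>0$,
\[
\E\,e^{-\beta Y'/2}=\Prob(Y=0)+\sqrt{1+\beta}\ \E\bigl[e^{-\beta Y/2};\,Y>0\bigr].
\]
\end{lemma}

\begin{proof}
The planar set
\[
K=\{(\bm{g}\cdot\bm{d},\ \bm{v}\cdot\bm{d}):\ \bm{d}\in C,\ \|\bm{d}\|\le1\}
\]
is compact and convex and contains the origin. Its law is invariant under rotations of the plane,
because the law of the pair $(\bm{g},\bm{v})$ is. Write $e_\phi=(\cos\phi,\sin\phi)$ and
$e_\phi^\perp=(-\sin\phi,\cos\phi)$. The radial and support functions of $K$ are
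\[
r(\phi)=\max\{t:te_\phi\in K\},\qquad
H(\phi)=\max_{p\in K}p\cdot e_\phi=R_C(\bm{g}\cos\phi+\bm{v}\sin\phi),
\]
so that $r(0)^2=Y'$ and $H(0)^2=Y$. We evaluate
\[
I=\frac{\beta}{2\pi}\int_{\R^2\setminus K}e^{-\beta\|p\|^2/2}\,dp
\]
in two ways.

In polar coordinates, $I=\frac1{2\pi}\int_0^{2\pi}e^{-\beta r(\phi)^2/2}\,d\phi$. By rotation
invariance, $\E I=\E\,e^{-\beta Y'/2}$.

Next we sweep the exterior of $K$ by its supporting lines, using the map
\[
\Phi(\phi,t)=H(\phi)e_\phi+te_\phi^\perp,\qquad(\phi,t)\in[0,2\pi)\times\R.
\]
This map is locally Lipschitz, with $\partial_\phi\Phi=(H'-t)e_\phi+He_\phi^\perp$ and
$\partial_t\Phi=e_\phi^\perp$, so its Jacobian is $|t-H'(\phi)|$. The preimages of a point $p$
correspond to the angles with $p\cdot e_\phi=H(\phi)$. An interior point of $K$ has none. A point
$p\notin K$ has exactly two: the set $K-p$ generates a closed sector of opening less than $\pi$,
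possibly a ray, and the equation says that $e_\phi$ is one of the two outer unit normals to its
sides. The boundary of $K$ has area zero. The change of variables formula with multiplicity
\cite[Sec.~3.3]{EG}, namely
$\int(f\circ\Phi)\,|\det D\Phi|=\int f(p)\,\#\Phi^{-1}(p)\,dp$ for $f\ge0$, now gives
\[
2I=\frac{\beta}{2\pi}\int_0^{2\pi}\!\!\int_{\R}
e^{-\beta(H(\phi)^2+t^2)/2}\,|t-H'(\phi)|\,dt\,d\phi .
\]
Take expectations, use rotation invariance again, and write the integral over $t$ as an average over
$t=Z/\sqrt\beta$. The result is
\[
\E I=\sqrt{\pi/2}\ \E\Bigl[e^{-\beta Y/2}\,\bigl|Z-\sqrt\beta\,H'(0)\bigr|\Bigr].
\]
Almost surely $H'(0)=\bm{v}\cdot\nabla R_C(\bm{g})$. By \eqref{eq:grad}, given $\bm{g}$, the
variable $Z-\sqrt\beta H'(0)$ is a centred Gaussian with variance $1+\beta$ if $Y>0$ and variance
$1$ if $Y=0$. Since $\E|Z|=\sqrt{2/\pi}$, the lemma follows.
\end{proof}

\subsection{Many measurements}

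Iterating Lemma~\ref{lem:one} shows that about $R_C(\bm{g})^2$ measurements are needed to eliminate
the cone $C$.

\begin{lemma}\label{lem:many}
For $1\le M\le N$ and $\varepsilon>0$,
\begin{align*}
\Prob(C\cap\ker A=\{\bm{0}\})&\ge
\Prob\bigl(R_C(\bm{g})^2\le M-1-\varepsilon N\bigr)-\frac{2}{\varepsilon^2N},\\
\Prob(C\cap\ker A=\{\bm{0}\})&\le
\Prob\bigl(R_C(\bm{g})^2\le M+\varepsilon N\bigr)+\frac{2}{\varepsilon^2N}.
\end{align*}
\end{lemma}

\begin{proof}
Let $\bm{v}_1,\dots,\bm{v}_N$ be independent standard Gaussian vectors, the first $M$ being the rows
of $\sqrt NA$. Put $C_k=C\cap\bm{v}_1^\perp\cap\dots\cap\bm{v}_k^\perp$ and
$Y_k=R_{C_k}(\bm{g})^2$. Almost surely $Y_0\ge Y_1\ge\dots\ge Y_N=0$. Let $T=\min\{k:Y_k=0\}$ and
$L_k=\E[e^{-\beta Y_k/2};\,T>k]$. Lemma~\ref{lem:one}, applied to $C_k$ conditionally on
$\bm{v}_1,\dots,\bm{v}_k$, gives
\[
\Prob(T\le k+1)+L_{k+1}=\Prob(T\le k)+\sqrt{1+\beta}\,L_k .
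\]
Thus $L_k=(1+\beta)^{-1/2}\{\Prob(T=k+1)+L_{k+1}\}$ with $L_N=0$, and so
\[
\E\,e^{-\beta Y_0/2}=\Prob(T=0)+L_0=\E\,(1+\beta)^{-T/2}.
\]
By uniqueness of Laplace transforms, $Y_0=R_C(\bm{g})^2$ has the law of $S=Z_1^2+\dots+Z_T^2$, where
the $Z_i$ are standard Gaussians independent of one another and of $T$. Since
$\E(S-T)^2=2\E T\le2N$,
\begin{equation}
\Prob(|S-T|>\varepsilon N)\le\frac2{\varepsilon^2N}.
\label{eq:cheb}
\end{equation}

It remains to relate $T$ to the cone $C_M=C\cap\ker A$. If $C_M=\{\bm{0}\}$, then $T\le M$. In the
other direction, the event $R_{C_{M-1}}(\bm{v}_M)=0$ has probability $\Prob(T\le M-1)$. On this
event, every vector of $C_M$ in the unit ball is a maximizer in the definition of
$R_{C_{M-1}}(\bm{v}_M)$. The maximizer is almost surely unique, so $C_M=\{\bm{0}\}$. Therefore
\[
\Prob(T\le M-1)\le\Prob(C_M=\{\bm{0}\})\le\Prob(T\le M),
\]
and \eqref{eq:cheb} completes the proof.
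\end{proof}

\section{Stability of success solution}
\label{sec:success}

The saddle point equations and problem \eqref{eq:problem} are governed by the same scalar variable.
For $\tau\ge0$, let
\[
U_\tau=\begin{cases}
Z-\tau J'(X)/\lambda&(X\ne0),\\
\sgn(Z)\,(|Z|-\tau)_+&(X=0),
\end{cases}
\qquad\qquad
\kappa=\frac{\E[J'(X)^2\mid X\ne0]}{\lambda^2}\in(0,1),
\]
and put
\begin{align}
F(\tau)&=\E\,U_\tau^2=\rho(1+\kappa\tau^2)+(1-\rho)\E(|Z|-\tau)_+^2,\label{eq:F}\\
G(\tau)&=\E\,ZU_\tau=\rho+(1-\rho)\Prob(|Z|>\tau).\label{eq:G}
\end{align}
The last equality is Gaussian integration by parts. Differentiating \eqref{eq:F}, and computing
$F-G=\E\,U_\tau(U_\tau-Z)$, we find
\begin{equation}
\tfrac12F'(\tau)=\rho\kappa\tau-(1-\rho)\E(|Z|-\tau)_+,\qquad
F(\tau)-G(\tau)=\tfrac12\tau F'(\tau).
\label{eq:FG}
\end{equation}
The function $F$ is strictly convex, has $F'(0)<0$ and tends to infinity. It therefore has a unique
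minimizer $\tau_*>0$, and we define
\begin{equation}
\alpha_c=\min_{\tau\ge0}F(\tau)=F(\tau_*)=G(\tau_*).
\label{eq:alphac}
\end{equation}
Let $\alpha_{\ell_1}$ be the same minimum with $\kappa=1$. This is the $\ell_1$ reconstruction
limit: the proof of (ii) below applies unchanged to $J(x)=\lambda|x|$, for which local minimizers
are global.

\begin{theorem}
For SCAD and MCP with any $\lambda>0$ and $a>1$, the following hold.
\begin{enumerate}
\item[(i)] The success solutions are the values $\tchi=\lambda^2/\tau^2$ with $F(\tau)=\alpha$. For
such a solution, local stability and the AT condition are both equivalent to
\begin{equation}
G(\tau)=\rho+(1-\rho)\erfc\bigl(\lambda/\sqrt{2\tchi}\bigr)<\alpha .
\label{eq:stable}
\end{equation}
A locally stable success solution exists if and only if $\alpha>\alpha_c$, and it is then unique.
\item[(ii)] If $\alpha>\alpha_c$, then with high probability $\bm{x}^0$ is a strict local minimizer
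of \eqref{eq:problem}. If $\alpha<\alpha_c$, then with high probability it is not a local minimizer.
\item[(iii)] We have $\rho<\alpha_c<\alpha_{\ell_1}$. The limit $\alpha_c$ is nondecreasing in
$\lambda$ and in $a$, and is no larger for MCP than for SCAD. It tends to $\rho$ as $\lambda\to0$,
and to $\alpha_{\ell_1}$ as $\lambda\to\infty$ or $a\to\infty$.
\end{enumerate}
\end{theorem}

For comparison with \cite[Sec.~4]{SO} we record the closed forms, which the proof does not need.
One has $\E(|Z|-\tau)_+^2=(1+\tau^2)\erfc(\tau/\sqrt2)-\sqrt{2/\pi}\,\tau e^{-\tau^2/2}$ and, with
$\theta=\lambda/\sqrt{2\sigma_x^2}$,
\begin{align*}
\lambda^2\kappa_{\rm SCAD}&=\lambda^2\erf(\theta)
+\frac{a^2\lambda^2+\sigma_x^2}{(a-1)^2}\{\erf(a\theta)-\erf(\theta)\}
+\frac{2\sigma_x^2\theta\{ae^{-a^2\theta^2}-(2a-1)e^{-\theta^2}\}}{\sqrt\pi\,(a-1)^2},\\
\lambda^2\kappa_{\rm MCP}&=\Bigl(\lambda^2+\frac{\sigma_x^2}{a^2}\Bigr)\erf(a\theta)
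+\frac{2\sigma_x^2\theta}{a\sqrt\pi}\bigl(e^{-a^2\theta^2}-2\bigr).
\end{align*}
With these values, $\tchi=\tchi F(\lambda/\sqrt{\tchi})/\alpha$ becomes the equation for $\tchi$
given there for each penalty, and \eqref{eq:stable} is the stability condition given there.

\subsection{Stability as a saddle point: proof of (i)}

Fix $\tchi>0$, put $\tau=\lambda/\sqrt{\tchi}$, and let $s=\chi/\alpha\to0$. The ratio $(x^*-X)/s$
is bounded in absolute value by $\sqrt{\tchi}|Z|+\lambda$, so $x^*\to X$. If $X=0$ and $|Z|\le\tau$,
the ratio is zero. In all other cases $|W|>s\lambda$ for small $s$, and by \eqref{eq:prox} the ratio
equals $\sqrt{\tchi}Z-J'(x^*)$. Here $J'(x^*)$ tends to $J'(X)$ if $X\ne0$, and to $\lambda\sgn(Z)$
if $X=0$. The ratio thus tends to $\sqrt{\tchi}\,U_\tau$ in every case. By dominated convergence,
the second equation of \eqref{eq:RS} becomes $\tchi=\tchi F(\tau)/\alpha$.

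Similarly $\Prob(|W|>s\lambda)\to G(\tau)$, so \eqref{eq:proxslope} shows that $\Lambda_1$ and
$\Lambda_2$ both tend to $G(\tau)/\alpha$. This gives the criterion \eqref{eq:stable}. By
\eqref{eq:FG}, a root of $F(\tau)=\alpha$ satisfies it exactly when $F'(\tau)>0$, that is, when
$\tau>\tau_*$. On $(\tau_*,\infty)$ the function $F$ increases strictly from $\alpha_c$ to infinity,
which proves the last assertion. \qed

\subsection{Stability as a minimizer: proof of (ii)}

For fixed $N$ and $\bm{x}^0$, we have
\begin{equation}
J(\bm{x}^0+\bm{d})=J(\bm{x}^0)+D(\bm{d})+o(\|\bm{d}\|),\qquad
D(\bm{d})=\sum_{i:\,x_i^0\ne0}J'(x_i^0)d_i+\lambda\sum_{i:\,x_i^0=0}|d_i| .
\label{eq:D}
\end{equation}
The function $D$ is convex and positively homogeneous. Hence, for $\delta\ge0$,
\[
C(\delta)=\{\bm{d}:\ D(\bm{d})+\delta\sqrt N\|\bm{d}\|\le0\}
\]
is a closed convex cone. It depends only on $\bm{x}^0$, so Lemma~\ref{lem:many} applies to it by
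conditioning. Let $u_i$ be the value of $U_\tau$ at $(X,Z)=(x_i^0,g_i)$. By the law of large numbers
and \eqref{eq:F}--\eqref{eq:FG}, in probability,
\begin{equation}
\frac{\|\bm{u}\|^2}N\to F(\tau),\qquad
\frac{\bm{g}\cdot\bm{u}}N\to G(\tau),\qquad
\frac{D(\bm{u})}N\to-\frac\lambda2F'(\tau).
\label{eq:LLN}
\end{equation}

Suppose that $\alpha>\alpha_c$, and take $\tau=\tau_*$. We use the Lagrange multiplier bound
familiar from the $\ell_1$ case \cite{Stojnic,CRPW}. Comparing coordinate by coordinate,
\[
\bm{g}\cdot\bm{d}-\frac\tau\lambda D(\bm{d})\le\sum_i|u_i||d_i|\le\|\bm{u}\|\|\bm{d}\|
\qquad\text{for all }\bm{d}.
\]
Hence $R_{C(0)}(\bm{g})^2\le\|\bm{u}\|^2$, and $\|\bm{u}\|^2/N\to\alpha_c<\alpha$. By
Lemma~\ref{lem:many} with a small fixed $\varepsilon$, we have $C(0)\cap\ker A=\{\bm{0}\}$ with high
probability. Then $D$ has a positive minimum on the unit sphere of $\ker A$, and \eqref{eq:D} shows
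that $\bm{x}^0$ is a strict local minimizer.

Suppose that $\alpha<\alpha_c$. By \eqref{eq:alphac} and continuity, there is $\tau>\tau_*$ with
$G(\tau)^2/F(\tau)>\alpha$. Since $F'(\tau)>0$, \eqref{eq:LLN} shows that, for a small fixed
$\delta>0$, we have $\bm{u}\in C(\delta)$ and $\bm{g}\cdot\bm{u}>0$ with high probability. On this
event
\[
\frac{R_{C(\delta)}(\bm{g})^2}N\ge\frac{(\bm{g}\cdot\bm{u})^2}{N\|\bm{u}\|^2},
\]
and the right side tends to $G(\tau)^2/F(\tau)>\alpha$. By Lemma~\ref{lem:many}, with high
probability $C(\delta)\cap\ker A$ contains a vector $\bm{d}\ne\bm{0}$. This is a feasible direction
with $D(\bm{d})<0$, so $\bm{x}^0$ is not a local minimizer. \qed

\subsection{Dependence on the nonconvexity parameters: proof of (iii)}

For given $\rho$, the value $\alpha_c$ depends only on $\kappa$, and it increases strictly with
$\kappa$ because $\tau_*>0$. Moreover $F>\rho$, and $F$ is at least $\kappa$ times the function
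obtained by setting $\kappa=1$. Therefore $\rho<\alpha_c$ and
$\kappa\alpha_{\ell_1}\le\alpha_c<\alpha_{\ell_1}$.

For each $x>0$, the ratio in \eqref{eq:slope} is nondecreasing in $\lambda$ and in $a$, tends to one
when either tends to infinity, and is no larger for MCP than for SCAD. It tends to zero as
$\lambda\to0$. By dominated convergence, $\kappa$ has the same properties. It remains to show that
$\alpha_c\to\rho$ as $\kappa\to0$. The inequality $e^{-(t+\tau)^2/2}\le e^{-\tau^2/2}e^{-t^2/2}$ for
$t\ge0$ gives $\E(|Z|-\tau)_+^2\le e^{-\tau^2/2}$, whence
\begin{equation}
\alpha_c\le\rho(1+\kappa\tau^2)+e^{-\tau^2/2}\qquad\text{for all }\tau\ge0.
\label{eq:upper}
\end{equation}
The choice $\tau^2=2\ln(1/\kappa)$ finishes the proof. \qed

\medskip
In particular, wherever the algorithmic limit of the Bayes-optimal method \cite{Krzakala} exceeds
$\rho$, the value $\alpha_c$ lies below it for small $\lambda$.

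\subsection{Comment on the global minimizer}

The limit $\alpha_c$ is defined in \cite{SO} by local stability. The following example, which is not
needed for the theorem, shows that $\alpha>\alpha_c$ does not imply global optimality.

Take either penalty, fix $a$ and $\sigma_x=1$, and let $\rho$ be a sufficiently small constant. Put
$\ell=\ln(1/\rho)$, $\lambda=\ell^{-2}$ and $\alpha=3\rho$. Since
$\kappa\le\Prob(|Z|\le a\lambda)\le a\lambda$, inequality \eqref{eq:upper} with $\tau^2=2\ell$ gives
$\alpha_c\le\rho(2+2a/\ell)<\alpha$. Let $J_\infty=J(a\lambda)\ge\lambda^2/2$ be the maximum of the
penalty. Then
\begin{equation}
J(\bm{x}^0)/N\to\E J(X)\ge\rho(1-a\lambda)J_\infty .
\label{eq:cost}
\end{equation}

We construct a cheaper feasible point by matching pursuit \cite{MZ}. With high probability we can
form $k=\lfloor\rho N/2\rfloor$ disjoint groups of $n=\lfloor1/\rho\rfloor$ columns of $A$ outside
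the support of $\bm{x}^0$. Start from $\bm{r}_0=\bm{y}$. In the $j$th group, choose the column with
the largest squared cosine $q_j$ with $\bm{r}_{j-1}$, and subtract from $\bm{r}_{j-1}$ its
projection on that column to obtain $\bm{r}_j$. Then
$\|\bm{r}_k\|^2\le\|\bm{y}\|^2\exp(-\sum_jq_j)$, and $\|\bm{y}\|^2/N\to3\rho^2$.

By rotation invariance, the $q_j$ are independent and identically distributed. Also $Mq_j$ converges
in law to $\max_{i\le n}Z_i^2$, and $\E(Mq_j)^2\le3n$. Hence $\sum_jq_j$ converges in probability to
$\frac16\E\max_{i\le n}Z_i^2$. This exceeds $\ell/6$ for small $\rho$, because
$\E\max_{i\le n}Z_i^2\sim2\ln n$. Thus $\|\bm{r}_k\|\le2\rho^{13/12}\sqrt N$ with high probability.

The smallest of the $M$ singular values of $A$ tends to $1-\sqrt\alpha>1/2$ \cite{Silverstein}. So
$\bm{r}_k=A\bm{d}$ for some $\bm{d}$ with $\|\bm{d}\|_1\le\sqrt N\|\bm{d}\|\le4\rho^{13/12}N$. Adding
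the $k$ pursuit coefficients to $\bm{d}$ gives a vector $\bm{x}$ with $A\bm{x}=\bm{y}$ and
\[
J(\bm{x})\le kJ_\infty+\lambda\|\bm{d}\|_1
\le N\rho J_\infty\bigl(\tfrac12+8\rho^{1/12}\ell^2\bigr).
\]
For small $\rho$, comparison with \eqref{eq:cost} shows that $J(\bm{x})<J(\bm{x}^0)$ with high
probability.

\section{Summary and discussion}
\label{sec:summary}

We have proved that the reconstruction limit of SCAD and MCP is the minimum of one convex function
$F$, which depends on the penalty only through $\kappa$. The stability condition, the AT condition
and the comparison with $\ell_1$ all follow from this function and the identity $F-G=\tau F'/2$. The
same value is the threshold for local optimality in the original random problem, and the only fact
about the matrix needed for this comes from the planar identity of Lemma~\ref{lem:one}.

The theorem concerns local stability. The basins of attraction of approximate message passing and
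the limit reached by nonconvexity control, studied numerically in \cite{SO,GSO}, are outside its
scope. The threshold for global optimality is at least $\alpha_c$ by part (ii), and our example
shows that it can be strictly larger. We have not determined it.

\end{document}
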